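# The amount of causal knowledge needed to identify a treatment effect

Claude

*Autonomous unpublished manuscript*

## Abstract

The disjunctive cause criterion uses one yes/no answer per pretreatment covariate and recovers a treatment effect whenever covariate adjustment can. We determine how many answers are needed, in the worst case, to recover the effect whenever the causal diagram identifies it by any method. We assume a binary treatment and outcome, $n$ finite-valued covariates of which $m<n$ follow treatment, a known time order, and a known positive observed distribution. Adjustment needs exactly $n$ answers. General identification needs $\{1+o(1)\}(m+1)n\log_2\{n/(m+1)\}$ answers when $m/n\to0$, and order $n^2$ when $m$ is proportional to $n$. The lower bounds of $\{1-o(1)\}n\log_2n$ for $m=0$ and $\{1-o(1)\}n^2/8$ for $m=\lfloor n/2\rfloor$ persist under faithfulness, even if it is known which measured variables cause which others. Below these bounds, no criterion has smaller worst-case error than the midpoint of the no-assumption bounds. If covariates may have many levels and treatment may be rare, a single generic distribution can approximate any prescribed assignment of effects in $[-1/2,1/2]$ to the diagrams used for these two bounds.

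**Keywords:** Causal diagrams; confounder selection; disjunctive cause criterion; faithfulness; identification.

## 1. Introduction

A causal diagram tells an investigator whether an effect can be computed from observational data and, if so, how (Pearl, 1995; Tian and Pearl, 2002a; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). The usual objection is that nobody knows the diagram. VanderWeele and Shpitser (2011) answered this objection for covariate adjustment. They showed that the pretreatment covariates that cause the treatment or the outcome form a sufficient adjustment set whenever any subset does. For that purpose, a list of causes is as good as the whole diagram.

Many identified effects cannot be obtained by adjustment, as the front-door and napkin formulas show. One would like a short list of questions that replaces the diagram for these effects too. VanderWeele and Shpitser closed by asking whether partial knowledge of which covariates affect which others, or a refinement of their criterion, could help when no subset suffices.

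In this paper we determine how long such a list must be when the time order is known and the observed distribution is positive. With $n$ pretreatment covariates, it needs about $n\log_2n$ yes/no answers. If half of the covariates follow treatment, it needs a constant fraction of the answers required to draw the entire diagram. In these two cases the lower bounds remain when the investigator has unlimited data, assumes faithfulness, and is told for every pair of measured variables whether one causes the other. They apply even if only the sign of a large effect is wanted. The difficulty can be traced to covariates that affect the outcome only through treatment. Without such covariates, order $n$ answers suffice. A single one can raise the requirement to order $n^2$.

Earlier work on limited knowledge has mostly concerned a particular formula. VanderWeele (2019) modified the disjunctive cause criterion, and Guo, Lundborg and Zhao (2022) review related criteria. Guo and Zhao (2023) elicit an adjustment set interactively. Entner, Hoyer and Spirtes (2013) and Shah, Shanmugam and Kocaoglu (2023) justify back-door and front-door adjustment by independence tests. Jaber, Zhang and Bareinboim (2019) characterize the effects identified throughout a Markov equivalence class. Freni, Henckel and Weichwald (2026) and Tikka (2026) study when a given formula is valid in a given diagram.

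Closest in spirit is Emadi (2026), who measures the information needed to pass from the observational to the interventional level of a structural model. The gaps found there have order $n^2$, or $n\log n$ under positivity and faithfulness. Our target is a single effect that is known to be identified, and the time order is supplied free of charge. The disjunctive cause criterion shows that such a target can be much cheaper than the model, so lower bounds for the model do not settle the question.

Section 2 sets out notation and defines a criterion. Section 3 gives the main result. Section 4 considers faithfulness, approximate answers and questions chosen after seeing the data. Section 5 gives a numerical illustration, and Section 6 concludes. Graphical background and all proofs are in the Appendix.

## 2. Causal Diagrams and Complete Criteria

Let $A$ be a binary treatment, $Y$ a binary outcome and $Y_a$ the potential outcome under treatment $a$. The *effect* is $E(Y_1)-E(Y_0)$. There are $n$ measured covariates, each with finitely many levels. The variables have a known time order in which $Y$ is last and $m$ covariates follow $A$. Their joint distribution $P$ is assumed positive and known exactly.

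A *diagram* $G$ has arrows, which respect the time order and represent direct effects, and bidirected edges $\leftrightarrow$, which represent unmeasured common causes. One variable is a *cause* of another if a directed path leads from the first to the second. The diagram *identifies* the effect if the distribution of each $Y_a$ is determined by $G$ and $P$, for every positive $P$ compatible with $G$. We then write $\psi(G,P)$ for the effect.

A *criterion with $k$ answers* consists of a map from diagrams to strings of $k$ yes/no answers, and a rule that computes a number from the answers and $P$. Any question about the diagram is allowed, later questions may depend on earlier answers, and the rule may use $P$ in any way. The criterion is *complete* for a class of diagrams if it returns $\psi(G,P)$ for every $G$ in the class and every positive $P$ compatible with $G$.

For $m=0$, the disjunctive cause criterion uses $n$ answers, one for each question "Is this covariate a cause of $A$ or of $Y$?" It is complete for the diagrams in which some set of covariates blocks all back-door paths.

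Let $K(n,m)$ be the least number of answers in a criterion that is complete for all diagrams that identify the effect. Since $(n+1)(n+2)$ answers describe the diagram itself, $K(n,m)\le(n+1)(n+2)$.

## 3. The Knowledge Required by a Complete Criterion

**Theorem 1.** *Write $\mu=m+1$.*

*(i) For $m=0$, exactly $n$ answers are necessary and sufficient for a criterion to be complete for the diagrams in which some set of covariates blocks all back-door paths.*

*(ii) If $n\to\infty$ and $m/n\to0$, then*
$$K(n,m)=\{1+o(1)\}\,\mu n\log_2(n/\mu).$$

*(iii) For $n\ge26$ and $0\le m<n$, the ratio of $K(n,m)$ to $\mu n\log_2(2n/\mu)$ lies between two positive absolute constants.*

The upper bound comes from an explicit criterion. The identification algorithm of Tian and Pearl alternates between discarding variables and removing their dependence on the past by weighting. It must be run at most $m+1$ times. For each run and each variable, the criterion records how that variable was removed and one edge that prevented its earlier removal. It is not necessary to record which edge belongs to which run, and this saving gives the correct leading term.

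Theorem 1 implies that the catalogue of back-door, front-door, napkin and similar criteria cannot be completed. Suppose a catalogue has $c$ entries, each of which assigns every covariate one of $c$ roles and applies a formula determined by the roles and the time order. It conveys at most $(n+1)\log_2c$ bits. For fixed $c$ and large $n$, it therefore misses some identified effect, even when all covariates precede treatment.

The following example shows the kind of knowledge that is missing.

**Example 1.** Consider two diagrams with pretreatment covariates $W,T,Z,R$. Both contain
$$W\to T\to Z\to Y,\qquad R\to A\to Y,\qquad A\leftrightarrow W\leftrightarrow R\leftrightarrow Y.$$
In addition, $G_0$ contains $T\leftrightarrow Z$ and $G_1$ contains $W\leftrightarrow Z$. In both, the disjunctive cause criterion selects all four covariates. This opens the path $A\leftrightarrow W\leftrightarrow R\leftrightarrow Y$, so by the theorem of VanderWeele and Shpitser no subset suffices.

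Both diagrams nevertheless identify the effect. Weight subjects by $1/P(T,Z\mid W)$ under $G_0$ and by $1/P(T\mid W)$ under $G_1$. In the weighted population, ignore $W$ and adjust for $R$ within each level of $(T,Z)$. Then average over the unweighted distribution of $(T,Z)$. Section 5 gives a distribution for which the two results have opposite signs. The diagrams have the same arrows, so knowing which measured variables cause which others does not decide between them.

## 4. Additional Results on Faithfulness and Approximation

One might hope that the lower bounds arise only from accidental cancellations, or that the data would usually supply the missing knowledge. Call a condition on $P$ *exceptional* for $G$ if it forces some polynomial in the cell probabilities to vanish, and that polynomial does not vanish for all distributions compatible with $G$. Examples are conditional independences and Verma constraints (Verma and Pearl, 1990) that $G$ does not imply.

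Fix any finite collection of exceptional conditions for each diagram and each choice of covariate levels. Call $P$ *generic* for $G$ if it is positive, compatible with $G$, and meets none of them. The next results hold for every such choice, and hence under faithfulness.

**Theorem 2.** *For $n\ge26$ and $0\le m\le n/2$ there is a family $\mathcal G_{n,m}$ of diagrams, each identifying the effect, with the following properties.*

*(i) The diagrams in $\mathcal G_{n,0}$ all have the same arrows, and $\log_2|\mathcal G_{n,0}|=\{1-o(1)\}n\log_2n$.*

*(ii) For $m\ge1$, the diagrams in $\mathcal G_{n,m}$ have the same bidirected edges and agree on which variables cause which others, and $\log_2|\mathcal G_{n,m}|\ge m(n-m-5)/2$.*

*(iii) Let every covariate have $q\ge3$ levels and let $0<\eta<1/2-1/q$. For any two diagrams in the family, there is a distribution generic for both at which their effects have opposite signs and absolute values at least $1/2-1/q-\eta$. Its propensity score is everywhere within $\eta$ of $1/q$.*

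A criterion with fewer than $\log_2|\mathcal G_{n,m}|$ answers treats two of these diagrams alike. It therefore sometimes gets the sign wrong, and its worst-case error over generic distributions is at least $1/2-1/q$. This tends to $1/2$ as $q$ grows. The bounds of Manski (1990) have width one, so their midpoint attains error at most $1/2$ with no answers at all.

The next result shows that one distribution can serve for the entire family.

**Theorem 3.** *Fix a family $\mathcal G=\mathcal G_{n,m}$ and $\eta>0$. There is a number of covariate levels for which the following holds. For every function $\phi:\mathcal G\to[-1/2,1/2]$, some distribution $P$ is generic for all $G\in\mathcal G$ and satisfies*
$$|\psi(G,P)-\phi(G)|<\eta\quad\text{for all }G\in\mathcal G.$$

Thus, among diagrams that all fit the same data, the identified effect can be an essentially arbitrary function of the diagram. The construction uses many levels and a small, though positive, probability of treatment.

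Theorem 3 also limits an investigator who sees the data before choosing questions. Some restriction is then needed, since otherwise one could describe $P$ to the expert and ask for the sign of the effect.

**Corollary 1.** *Suppose an investigator sees $P$ and then adaptively asks at most $k$ questions from a fixed repertoire of $\rho$ yes/no questions about the diagram. Suppose that, for every choice of covariate levels, the investigator finds the sign of the effect whenever $G\in\mathcal G_{n,m}$, $P$ is generic for $G$, and $|\psi(G,P)|\ge0.49$. Then*
$$k\ge\log_2|\mathcal G_{n,m}|-\log_2\log_2(2\rho).$$

If the repertoire contains every question that can be written with at most $n^c$ symbols from a fixed alphabet, for fixed $c$, the subtracted term is only $O(\log n)$.

In each of our families exactly one covariate, like $R$ in Example 1, affects the outcome only through treatment. The following consequence of a formula of Tian and Pearl (2002a) shows that such a covariate is essential.

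**Proposition 1.** *For any $m$, consider the diagrams that identify the effect and in which every covariate that causes $A$ also causes $Y$ other than through $A$. Some criterion with $\lceil(n+1)\log_23\rceil$ answers is complete for this class.*

## 5. Numerical Illustration

We return to Example 1. All figures are exact population values. Let $W$, $T$ and $R$ be independent and uniform on ten levels. Let $Z=W$ with probability 0.9, and otherwise let $Z$ be uniform on the other nine levels. Let $P(A=1)=0.1$, independently of the covariates. The risk of $Y=1$ is 0.5 among the untreated. Among the treated it is 0.95 if $Z=W$ and 0.05 otherwise. The equations in Appendix A.4, with $q=10$, $s=1$ and $\lambda=0.9$, generate this distribution under both diagrams.

The weights for $G_1$ are constant. The weights for $G_0$ make $W$ and $Z$ independent, which lowers the probability that $Z=W$ from 0.9 to 0.1.

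| Quantity | Risk if treated | Risk if untreated | Difference |
|---|---|---|---|
| Adjustment for any subset | 0.86 | 0.50 | 0.36 |
| True values under $G_1$ | 0.86 | 0.50 | 0.36 |
| True values under $G_0$ | 0.14 | 0.50 | −0.36 |

This distribution has extra independences to keep the arithmetic simple. The proof of Theorem 2 removes such independences by a perturbation.

For $n=100$, adjustment needs 100 answers. The constructions in Appendix A.3 show that general identification needs at least 263 when $m=0$ (take $L=10$), and at least 1,125 when $m=50$.

## 6. Concluding Remarks

For adjustment, one answer per covariate can replace the causal diagram. For identification in general, no bounded number of answers per covariate can do so. With many post-treatment variables, the required knowledge has the same order as the diagram. Knowing which covariates affect which others does not remove the difficulty.

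These are worst-case results, and particular classes of diagrams may be much easier, as Proposition 1 shows. The criterion attaining our upper bound minimizes the number of answers asymptotically, but its questions need not be easy for an expert.

Two quantitative questions remain. We have not determined the leading constant when $m$ is proportional to $n$. Also, if correctness is required only at generic distributions and $1\le m=o(n)$, our upper and lower bounds differ by a logarithmic factor.

## Appendix

### A.1 Background

Let $V$ be the set of measured variables. For $F\subseteq V$, let $G[F]$ be the induced subgraph and $\mathrm{pa}(F)$ the set of parents of members of $F$. Call $F$ *connected* if any two members are joined by a bidirected path within $F$. The *districts* of $G[F]$ are its maximal connected subsets.

A *model* for $G$ consists of independent unmeasured variables $U$ and conditional distributions $f_v(x_v\mid x_{\mathrm{pa}(v)},U)$, called *mechanisms*. Two mechanisms may share an unmeasured variable only if their vertices are joined by a bidirected edge. Put
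$$Q[F]=E_U\prod_{v\in F}f_v.$$
The observed distribution is $P=Q[V]$, and distributions of this form are *compatible* with $G$.

We use the following facts for positive $P$ (Tian and Pearl, 2002a,b; Richardson et al., 2023).

**(Q1)** If $F'\subseteq F$ contains every parent in $F$ of its members, then $Q[F']=\sum_{x_{F\setminus F'}}Q[F]$.

**(Q2)** $Q[F]$ is the product of $Q[F']$ over the districts $F'$ of $G[F]$, and $Q[F']=\prod_{v\in F'}Q[F_{\le v}]/Q[F_{<v}]$. Here $F_{\le v}$ and $F_{<v}$ are initial segments of $F$, whose factors are given by (Q1).

Let $D$ consist of $Y$ and all vertices with a directed path to $Y$ that does not contain $A$. Then
$$P(Y_a=y)=\sum_{x_{D\setminus\{Y\}}}\ \prod_\Delta Q[\Delta]\Big|_{x_A=a},\tag{1}$$
where $\Delta$ ranges over the districts of $G[D]$.

For such a district, set $F_0=V$. For even $k$, let $F_{k+1}$ consist of $\Delta$ and the vertices with a directed path to $\Delta$ within $F_k$. For odd $k$, let $F_{k+1}$ be the district of $G[F_k]$ containing $\Delta$. The effect is identified if and only if this decreasing sequence reaches $\Delta$ for every district (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). In that case (Q1), (Q2) and (1) compute the effect from $P$ and the sets involved, without further reference to the edges. In particular, $\psi(G,P)$ is continuous in positive $P$.

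The limit $F$ of the sequence is connected, and each vertex of $F\setminus\Delta$ has a directed path to $\Delta$ within $F$. If $A\notin F$, it follows that $F\subseteq D$ and hence $F=\Delta$. To prove identification, it is therefore enough to show that $A\notin F$ for each district containing a descendant of $A$.

### A.2 The upper bound

We prove that
$$K(n,m)\le\left\lceil\mu(n+2)\log_2\frac{33(n+2)}{\mu}\right\rceil.\tag{2}$$

The answers first specify $D$. Its pretreatment part $D_0$ contains all parents of its members, so $Q[D_0]=P(x_{D_0})$. A district of $G[D]$ contained in $D_0$ is also a district of $G[D_0]$. By (Q2), the product of the factors of all such districts can be computed once their union is known. At most $\mu$ other districts remain. Repeat one if necessary so that there are exactly $\mu$. It suffices to encode their sequences $(F_k)$.

Fix one of these districts $\Delta$. For $v\notin\Delta$, let $k(v)$ be the last index with $v\in F_{k(v)}$. Label $v$ *even* or *odd* according to $k(v)$, and give members of $\Delta$ a third label. Associate directed paths with even indices and bidirected paths with odd indices. If $k(v)\ge2$, then $F_{k(v)-1}$ contains a path of the kind associated with $k(v)$ from $v$ to $\Delta$. Put the first edge of a shortest such path on a list belonging to $v$. Pool the lists over the $\mu$ districts.

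The labels and pooled lists determine $F_{k+1}$ from $F_k$. A vertex of $F_k$ whose label differs from the parity of $k$ belongs to $F_{k+1}$. For any other $v\in F_k$, we claim that $v\in F_{k+1}$ exactly when listed edges form a path within $F_k$, of the kind associated with $k$, from $v$ to a vertex with a different label.

If such a path exists, its endpoint belongs to $F_{k+1}$. Listed edges are edges of $G$, so $v\in F_{k+1}$ too.

Conversely, if $v\in F_{k+1}$, then $k(v)\ge k+2$. The edge chosen for $v$ and $\Delta$ leads to some $w\in F_{k(v)-1}\subseteq F_{k+1}$. If $w$ has the same label, parity gives $k(w)\ge k(v)$. In the case of equality, $w$ is closer to $\Delta$ within the same set. Following the chosen edges therefore cannot cycle, and it reaches a different label without leaving $F_{k+1}$. This proves the claim.

Each vertex has 2 choices for membership of $D$ and $3^\mu$ choices of labels. Its list contains at most $\mu$ of at most $2(n+2)$ possible edges, giving at most $\{2e(n+2)/\mu\}^\mu$ lists. Since $12e<33$, inequality (2) follows. ∎

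### A.3 The families of Theorem 2

**The family $\mathcal G_{n,0}$.** Write $n=2L+a+1$. The variables, in order, are
$$W_1,\dots,W_L,\quad T_1,\dots,T_L,\quad Z_1,\dots,Z_a,\quad R,\ A,\ Y.$$
The arrows are $W_k\to T_l$ for $l\le k$, an arrow from each $T_l$ and each $Z_i$ to every later variable, and $R\to A\to Y$. Every diagram has the bidirected edges
$$W_k\leftrightarrow W_{k'}\ (k\ne k'),\qquad A\leftrightarrow W_k\leftrightarrow R\leftrightarrow Y,\qquad W_k\leftrightarrow T_l\ (k<l).$$
The diagram indexed by $t\in\{1,\dots,L\}^a$ also has $Z_i\leftrightarrow T_{t_i}$ and $Z_i\leftrightarrow W_k$ for $k<t_i$.

For a pair $p=(i,k)$, put $b_p(G)=1\{k<t_i\}$. These bits determine $G$. There are $L^a$ diagrams, and $L=\lceil n/\log_2n\rceil$ gives Theorem 2(i). For this family set $V_0=\emptyset$ and $V_1=V$.

**The family $\mathcal G_{n,m}$ for $m\ge1$.** Let $a=\lfloor(n-m-2)/2\rfloor$. The variables, in order, are
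$$X_1,X_1',\dots,X_a,X_a',\quad T,\ R,\ A,\quad M_1,\dots,M_m,\ Y.$$
If one more covariate is needed, add a second vertex with the same edges as $T$. Everything said about $T$ applies to both. The bidirected edges are
$$A\leftrightarrow X_i\leftrightarrow X_i'\leftrightarrow R\leftrightarrow M_j\quad\text{for all }i,j.$$
Every $X_i$ and $X_i'$ has an arrow to $T$. There are arrows $T\to M_j$ and $R\to A\to M_j$, and every variable other than $R$ and $Y$ has an arrow to $Y$.

For each pair $p=(i,j)$, the diagram also has $X_i\to M_j$ if $b_p(G)=1$, and $X_i'\to M_j$ if $b_p(G)=0$. We allow all choices in which the $M_j$ have distinct parent sets. Because of $T$, all these diagrams agree on which variables cause which others. For $n\ge26$ and $m\le n/2$ we have $m\le2^{a-1}$, so there are at least $2^{m(a-1)}$ diagrams. This gives Theorem 2(ii). For this family set $V_1=\{M_1,\dots,M_m\}$ and $V_0=V\setminus(V_1\cup\{Y\})$.

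Call $F$ a *support* for a nonempty set $B$ if $F$ is connected, $B\subseteq F\cup\mathrm{pa}(F)$, and every vertex of $F\setminus B$ has a child in $F$. This notion is adapted from the parameterizing sets of Evans (2018). The definition implies that $F$ and $B$ have the same last vertex.

**Lemma 1.** *Every diagram in either family identifies the effect, and every $B\subseteq V_0\cup V_1$ that meets $V_1$ has a support.*

*Proof.* In both families $D=V\setminus\{R,A\}$.

In the first family we need only check $\Delta=\{Y\}$. Suppose its limit set $F$ contains $A$. Then it contains some $W_k$; take $k$ smallest. This vertex has a child $T_l\in F$ with $l\le k$. Every bidirected edge leaving $\{T_l\}\cup\{Z_i:t_i=l\}$ ends at some $W_{k'}$ with $k'<l$, which is not in $F$. This contradicts connectedness.

For supports, let $W_B$ be the set of $W$ variables in $B$. The following sets meet the definition.

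| Last vertex of $B$ | Support |
|---|---|
| $W_k$ | $B$ |
| $T_l$ | $\{T_l\}\cup\{W_k\in B:k<l\}$ |
| $Z_i$ | $\{Z_i,T_{t_i}\}\cup\{W_k\in B:k<t_i\}$ |
| $R$ | $\{R\}\cup W_B$ |
| $A$ | $\{A\}\cup W_B$ |
| $Y$, with $W_B=\emptyset$ | $\{Y\}\cup(B\cap\{R\})$ |
| $Y$, with $W_B\ne\emptyset$ | $\{Y,R,A\}\cup W_B$ |

In the second family $Y$ has no bidirected edges, so we need only check $\Delta=\{M_j\}$. Its limit set excludes $T$, $Y$ and the other $M$ variables. It can therefore contain $X_i$ or $X_i'$ only if that vertex is a parent of $M_j$, and so it contains no complete pair $\{X_i,X_i'\}$. Every bidirected path from $A$ to $M_j$ uses a complete pair. Hence the limit set excludes $A$.

For supports, let $M_B=B\cap V_1$. Let $X_B$ consist of the $X$ and $X'$ variables that belong to $B$ or are parents of $M_B$. If $X_B$ contains a complete pair, then $M_B\cup X_B\cup\{R,A\}$ is a support. Otherwise $M_B$ is a single vertex $M_j$, because parent sets are distinct, and all of $X_B$ are its parents. Then $\{M_j\}\cup(B\cap\{R\})$ is a support. ∎

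### A.4 Models with a common observed distribution

Fix either family, an integer $q\ge3$, a set $I$ of $r\ge1$ pairs, and a function $\varphi:\{0,1\}^I\to[-1/2,1/2]$. Let each covariate take values in $\mathbb Z_q^I$, where $\mathbb Z_q$ denotes the integers modulo $q$. The use of modular sums below is related to the parity models of Shpitser and Pearl (2006).

**Lemma 2.** *For $0<\lambda<1$ and $s<1$ sufficiently close to 1, each diagram $G$ in the family has a model with the following properties.*

*(a) All mechanisms are bounded away from zero.*

*(b) The observed distribution does not depend on $G$, and its propensity score is $q^{-r}$.*

*(c) As $s\to1$, the effect tends to $\lambda E\varphi(J)$ for a random vector $J$ satisfying $\Pr\{J_p=b_p(G)\}\ge1-1/q$ for every $p\in I$.*

*Proof.* Let $N[c]$ denote a variable that is set to 0 with probability $c$ and is otherwise drawn uniformly from $\mathbb Z_q$. A sum or difference of independent $N[c]$ and $N[c']$ variables is an $N[cc']$ variable. Each occurrence of $N$ below is a new independent $N[s]$ variable, private to its mechanism.

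We construct the coordinates for different $p\in I$ from independent sources and suppress $p$. Coordinates that are not mentioned are independent and uniform. Let $U_1,U_2,U_3,U'$ be independent and uniform on $\mathbb Z_q$, and put
$$U=U_1+U_2,\qquad R=U_2-U_3+N,\qquad S=R+U_1+N.$$
The mechanism for $A$ computes $S$ for every $p$ and sets $A=1$ exactly when all these values are zero.

Given the noises, $(U_1,U_2,U_3)\mapsto(U,R,S)$ is a bijection. Thus $U,R,S$ are uniform and independent of one another and of the noises. Conditional on $S=0$,
$$U_3=U+N[s^2],\tag{3}$$
with the noise independent of $(U,R)$. Since $A=1$ is a product event, the sources for different pairs remain independent conditional on it.

*First family.* For $p=(i,k)$, write $W,T,Z$ for the $p$th coordinates of $W_k,T_{t_i},Z_i$. Place $U_1,U_2,U_3$ on the edges $A\leftrightarrow W_k$, $W_k\leftrightarrow R$ and $R\leftrightarrow Y$, respectively.

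If $b_p=0$, place $U'$ on $T_{t_i}\leftrightarrow Z_i$ and set
$$W=U+N,\qquad T=W+U'+N,\qquad Z=T-U'+\epsilon+N,\qquad J_p=1\{U_3=Z\}.$$
Here $\epsilon$ is private to $Z$. It is zero with probability $1-1/q$ and is otherwise uniform on the nonzero values.

If $b_p=1$, place $U'$ on $W_k\leftrightarrow Z_i$ and set
$$Z=U'+N,\qquad W=U'+\epsilon+N,\qquad J_p=1\{U_3\ne0\}.$$
Now $\epsilon=0$ if $U\ne0$, and otherwise $\epsilon$ is uniform on the nonzero values.

In both cases $W,T,R,S$ are independent and uniform, and $Z-W$ is independent of them with the distribution of $\epsilon+N[s^2]$. The distribution of the covariates and treatment is therefore the same in all diagrams. Also, $J_p$ is available to the mechanism for $Y$.

Given the covariates and $A=1$, the $J_p$ are independent, and the distribution of $J_p$ depends only on $e_p=1\{W=Z\}$. For $b_p=0$, equation (3) gives $U_3=W+N[s^3]$, so $J_p=1$ with probability $s^3e_p+(1-s^3)/q$. For $b_p=1$, the covariates carry information about $U$ only through $W-Z$, whose nonzero values are equally likely given $U$.

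Let $\Lambda_b(s)$ be the resulting $2\times2$ matrix of probabilities of $J_p$ given $e_p$ when $b_p=b$. Its entries are rational functions of $s$, continuous on $[0,1]$. At $s=1$ we have $J_p=e_p$ among the treated, so $\Lambda_b(1)$ is the identity. For $s$ near 1 define
$$h_G=\Big\{\bigotimes_{p\in I}\Lambda_{b_p(G)}(s)\Big\}^{-1}\varphi.$$
Let $Y=1$ with probability $1/2+\lambda A\,h_G(J)$. Since $h_G\to\varphi$, this probability lies in $(0,1)$ for $s$ near 1. The observed risk given treatment and covariates is $1/2+\lambda A\varphi(e)$ in every diagram.

The effect is $\lambda Eh_G(J)$, with no conditioning on $A$. Unconditionally, $U_3$ is uniform and independent of $Z$. Hence $J_p=b_p$ with probability $1-1/q$.

*Second family.* For $p=(i,j)$, place $U_1,U',U_2,U_3$ on the successive edges of $A\leftrightarrow X_i\leftrightarrow X_i'\leftrightarrow R\leftrightarrow M_j$. Write $X,X',M$ for the $p$th coordinates, and set
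$$X=U_1+U'+N,\qquad X'=U_2-U'+N.$$
When $A=0$, let $M$ be uniform. When $A=1$, let
$$M=X+N[s^5]\ \text{ if }b_p=1,\qquad M=U_3-X'+N\ \text{ if }b_p=0.$$

Given the noises, $(U_1,U_2,U_3,U')\mapsto(X,X',R,S)$ is a bijection, so the latter vector is uniform and independent of the noises. When $S=0$, we have $U_3=X+X'+N[s^4]$. Among the treated, both cases therefore give $M=X+N[s^5]$.

Put $J_p=1\{M=X\}$ and let $Y=1$ with probability $1/2+\lambda A\varphi(J)$. The observed distribution is again common to all diagrams. When $A$ is set to 1, $J_p=1$ with probability at least $s^5$ if $b_p=1$, and with probability $1/q$ if $b_p=0$.

This proves (b) and (c) for both families. Property (a) follows from the private noises and the bounds on the risk of $Y$. ∎

### A.5 Passing to generic distributions

The next argument adapts the perturbation method of Evans (2018). We need it at distributions far from independence, and for all diagrams in a family at once.

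**Lemma 3.** *For $(s,\lambda)$ as in Lemma 2 and outside the zero set of a nonzero polynomial, the common distribution is a limit of distributions that are generic for every diagram in the family.*

*Proof.* Put $V'=V_0\cup V_1$.

*Step 1: perturbing a model.* Let $\nu_v$ be uniform for $v\ne A$, and let $\nu_A(1)=q^{-r}$. Write $\nu_F=\prod_{v\in F}\nu_v$. For each $v$, fix a basis of the functions with mean zero under $\nu_v$.

An index $\alpha$ consists of a set $B\subseteq V'$ meeting $V_1$ and a basis function $g_v$ for each $v\in B$. Put $g_\alpha=\prod_{v\in B}g_v$. The functions $\nu_{V'}g_\alpha$ form a basis of the space $\mathcal H$ of functions of $x_{V'}$ that sum to zero over $x_{V_1}$.

Fix $G$ and choose a support $F_\alpha$ for each index. There are functions $\gamma_{\alpha v}(x_v,x_{\mathrm{pa}(v)})$, for $v\in F_\alpha$, with
$$\sum_{x_v}\gamma_{\alpha v}=0,\qquad\prod_{v\in F_\alpha}\gamma_{\alpha v}=\nu_{F_\alpha}g_\alpha.$$
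To construct them, start with $\nu_vg_v$ for $v\in F_\alpha\cap B$. For $v\in F_\alpha\setminus B$, start with $\nu_vd_v$, where $d_v$ has mean zero and never vanishes, and multiply the function of one child in $F_\alpha$ by $1/d_v$. For $v\in B\setminus F_\alpha$, multiply the function of one child in $F_\alpha$ by $g_v$.

For each $\alpha$, put new independent uniform signs on the edges of a bidirected spanning tree of $F_\alpha$. Let $\chi_{\alpha v}$ be the product of the signs at $v$. Given small real numbers $\tau_\alpha$, add $c_{\alpha v}\chi_{\alpha v}\gamma_{\alpha v}$ to $f_v$ for every $v\in F_\alpha$, where
$$|c_{\alpha v}|=|\tau_\alpha|^{1/|F_\alpha|},\qquad\prod_{v\in F_\alpha}c_{\alpha v}=\tau_\alpha.$$
If the original mechanisms are bounded away from zero, this is a model for $G$ whenever $\tau$ is small enough.

The product of $\chi_{\alpha v}$ over all of $F_\alpha$ is 1. Over a nonempty proper subset it has mean zero, because some tree edge leaves that subset. Expanding the product of the mechanisms therefore shows that the distribution of $V'$ is a polynomial in $\tau$, with linear term
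$$\sum_\alpha\tau_\alpha\,\nu_{F_\alpha}g_\alpha\,Q[V'\setminus F_\alpha].\tag{4}$$
Every support meets $V_1$, so the same expansion shows that the distribution of $V_0$ is unchanged. Thus (4) defines a linear map into $\mathcal H$. Call the model *regular* if this map is invertible.

*Step 2: regularity.* Consider the Gram determinant of the functions in (4) for the models of Lemma 2. It is a polynomial in $\lambda$ with coefficients rational in $s$. At $\lambda=0$ it is a polynomial in $s$. At $s=\lambda=0$ every mechanism equals $\nu_v$, so the functions are $\nu_{V'}g_\alpha$ and the determinant is nonzero. There are finitely many diagrams. Hence all the models are regular outside the zero set of one nonzero polynomial in $(s,\lambda)$. Fix such a point, and let $P^0$ be the common distribution.

*Step 3: avoiding the exceptional conditions.* List the polynomials $\pi_1,\dots,\pi_\ell$ belonging to the exceptional conditions of all the diagrams. For each $i$, choose $P^i$ compatible with the corresponding diagram and satisfying $\pi_i(P^i)\ne0$.

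In the second family, factor $P^i=p^i\kappa^if_Y^i$ for $0\le i\le\ell$. Here $p^i$ comes from a model for the common subgraph on $V_0$, $\kappa^i$ is a conditional distribution of $V_1$ given $V_0$, and $f_Y^i$ is a conditional distribution of $Y$ given its parents. For $p^0$ use the mechanisms of Lemma 2, which on $V_0$ are the same in every diagram. In the first family, set $\kappa^i=P^i$ and omit the other two factors.

For a probability vector $\sigma=(\sigma_0,\dots,\sigma_\ell)$, give each vertex of $V_0$ the $\sigma$-mixture of its $\ell+1$ mechanisms, taking the unmeasured variables of the different models to be independent. Let $p_\sigma$ be the resulting distribution, and define
$$\kappa_\sigma=\sum_i\sigma_i\kappa^i,\qquad f_{Y,\sigma}=\sum_i\sigma_if_Y^i,\qquad P_\sigma=p_\sigma\kappa_\sigma f_{Y,\sigma}.$$
Each $\pi_i(P_\sigma)$ is a polynomial in $\sigma$ that is nonzero at vertex $i$ of the simplex. So all are nonzero at points arbitrarily near vertex 0, where $P_\sigma=P^0$.

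It remains to show that $P_\sigma$ is compatible with every $G$ for $\sigma$ near vertex 0. In the model for $G$, replace the mechanisms on $V_0$ by these mixtures and apply Step 1. The distribution of $V_0$ is $p_\sigma$. The conditional distribution of $V_1$ is a smooth function of $(\sigma,\tau)$, and by regularity its derivative in $\tau$ at the starting point is invertible. The implicit function theorem gives a small $\tau$ for which it equals $\kappa_\sigma$. In the second family, finish by giving $Y$ the mechanism $f_{Y,\sigma}$. ∎

### A.6 Proofs of Theorems 2 and 3 and Corollary 1

Fix $I,q,\varphi$ and a tolerance. In Lemma 2, take $\lambda$ in a short interval close to, but bounded away from, 1. Then take $s$ sufficiently close to 1. Throughout the resulting open set of parameters, every effect is within the tolerance of its value $E\varphi(J)$. By Lemma 3 and continuity of $\psi$, the same holds at a distribution generic for all the diagrams, with propensity score arbitrarily close to $q^{-r}$.

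For Theorem 2(iii), let $I$ consist of one pair on which the two diagrams differ, and let $\varphi(j)=j-1/2$. Then $E\varphi(J)$ is at least $1/2-1/q$ in one diagram and at most $-1/2+1/q$ in the other. The remaining parts were proved in A.3.

For Theorem 3, let $I$ contain all pairs. Set $\varphi\{b(G)\}=\phi(G)$ and let $\varphi$ be zero elsewhere. A union bound gives $|E\varphi(J)-\phi(G)|\le r/q$. Take $q>2r/\eta$, which does not depend on $\phi$.

For Corollary 1, apply Theorem 3 with $\eta=0.01$ to each function $\phi$ with values $\pm1/2$. At the resulting $P$, the investigator's strategy is a decision tree of depth at most $k$ that computes the sign of $\phi$ on $\mathcal G$. Such trees compute at most $(2\rho)^{2^k}$ functions, whereas there are $2^{|\mathcal G|}$ choices of $\phi$. Taking logarithms twice gives the bound. ∎

### A.7 Proof of Theorem 1

We use a standard argument from communication complexity (Kushilevitz and Nisan, 1997). If two diagrams give different effects at a common positive distribution, a complete criterion must give them different answer strings.

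*Part (i).* Sufficiency is the theorem of VanderWeele and Shpitser (2011) stated in Section 1. For necessity, consider the $2^n$ diagrams with $A\to Y$ in which each covariate $C$ has either $A\leftarrow C\to Y$ or $A\leftrightarrow C\leftrightarrow Y$. The covariates of the first kind block all back-door paths.

Take two diagrams that differ at $C$, and make the other covariates independent fair coins. Every positive distribution of $(C,A,Y)$ is compatible with the first structure, where the effect is the contrast adjusted for $C$. It is also compatible with the second. To see this, let one unmeasured variable determine $A$, let the other determine $(Y_0,Y_1)$ with $Y_a\sim P(y\mid a)$, and draw $C$ from $P(c\mid A,Y_A)$. The effect is then the unadjusted contrast. Choose a distribution for which the contrasts differ.

*Parts (ii) and (iii).* The upper bounds follow from (2). For the lower bounds, write $n=a+\mu(L+2)$ and take the variables, in order,
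$$W_i\ (1\le i\le a),\quad Z_{jk}\ (0\le j\le m,\ 1\le k\le L),\quad H_1,\dots,H_m,\quad T,\ R,\ A,\quad M_1,\dots,M_m,\ Y.$$
Include, for all $i,k$ and $j\ge1$,
$$A\leftrightarrow W_i\leftrightarrow R\leftrightarrow Y,\qquad R\leftrightarrow M_j\leftrightarrow H_j,$$
$$R\to A\to Y,\qquad A\to M_j\to Y,\qquad Z_{0k}\to Y,\qquad Z_{jk}\to H_j\to T,\qquad T\to Y.$$
For each $i$ and $0\le j\le m$, choose $t_{ij}\in\{1,\dots,L\}$. Add $W_i\to Z_{jk}$ for $k\le t_{ij}$ and $W_i\leftrightarrow Z_{jk}$ for $k>t_{ij}$. This gives $L^{a\mu}$ diagrams.

Each identifies the effect. The districts to check are $\Delta_0=\{Y\}$ and $\Delta_j=\{H_j,M_j\}$. The limit set $F$ for $\Delta_j$ excludes $T$, which has no bidirected edges. Hence it excludes $H_{j'}$ for $j'\ne j$. It also excludes $Y$ if $j\ge1$. It therefore excludes every $Z_{j'k}$ with $j'\ne j$.

If $A\in F$, some $W_i$ belongs to $F$. Choose one with $t_{ij}$ smallest. It has a child $Z_{jk}\in F$ with $k\le t_{ij}$. That child has a bidirected neighbour $W_{i'}\in F$, for which $t_{i'j}<k$. This contradicts minimality.

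Now take two distinct diagrams. For some $i,j,k$, one has $W_i\to Z_{jk}$ and the other has $W_i\leftrightarrow Z_{jk}$. Use the first-family equations of Lemma 2 for this single pair, with $q=3$ and $s=1$. In the diagram with the arrow, use the case $b_p=0$ and set $Z=W+\epsilon$ directly. In the other, use $b_p=1$. The distribution of $(W,Z,R,A)$ is positive and common to both. Among the treated, $J=1\{W=Z\}$ in both. Unconditionally, $\Pr(J=1)$ is $1/3$ in one and $2/3$ in the other. Let all unused variables be independent fair coins.

If $j=0$, let $Y=1$ with probability $1/2+A(J-1/2)/2$. The observed distributions agree and are positive, and the effects are $-1/12$ and $1/12$.

If $j\ge1$, place $U_3$ on $R\leftrightarrow M_j$. On $H_j\leftrightarrow M_j$ place a uniform $\zeta\in\mathbb Z_3$ and an independent fair bit $\xi$. Let $J'$ be defined as $J$ with $\zeta$ in place of $Z$, and let $\oplus$ denote addition modulo 2. Use the following mechanisms.

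- Set $H_j=\xi$ if $\zeta=Z$, and $H_j=2$ otherwise.
- If $A=1$, set $M_j=J'\oplus\xi$ with probability $1/2$. In all other cases draw $M_j$ as a fair bit.
- Set $T=H_j$ with probability $1/2$, and otherwise draw it uniformly from $\{0,1,2\}$.
- If $A=1$ and $T\ne2$, let $Y=1$ with probability $1/4+(M_j\oplus T)/2$. Otherwise use probability $1/2$.

When $H_j=2$, the bit $\xi$ makes $M_j$ uniform given all earlier measured variables. When $H_j\ne2$ and $A=1$, we have $J'\oplus\xi=1\{W=Z\}\oplus H_j$. The observed distributions therefore agree, and they are positive.

When $A$ is set to 1, with probability $1/12$ we have $\zeta=Z$ and neither $M_j$ nor $T$ is redrawn. This event is independent of $J$, and on it $M_j\oplus T=J$. Off this event the risk is $1/2$. The effects are thus $-1/144$ and $1/144$.

It follows that
$$K(n,m)\ge\mu\{n-\mu(L+2)\}\log_2L.$$
Put $x=n/\mu$. If $x\to\infty$, the choice $L=\lfloor x/\log_2x\rfloor$ proves (ii). If $x\ge16$, the choice $L=\lfloor x/4\rfloor$ proves (iii).

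If $x<16$ and $n\ge26$, then $m\ge n/32$, and it suffices to prove a lower bound of order $n^2$. Apply Theorem 2 with $m'=\min(m,\lfloor n/2\rfloor)$. If $m>m'$, move $R$ and $A$ earlier in the time order until exactly $m$ covariates follow $A$. This is possible because $m<n$ and $R$ is the only cause of $A$. It changes neither the compatible distributions nor the effects. Hence $K(n,m)\ge m'(n-m'-5)/2$, which has order $n^2$. ∎

### A.8 Proof of Proposition 1

Reserve one answer string for the case in which $A$ does not cause $Y$, where the effect is zero. Otherwise the hypothesis implies that $D^+=D\cup\{A\}$ contains all parents of its members, so $Q[D^+]=P(x_{D^+})$.

Let $H$ be the district of $A$ in $G[D^+]$. Suppose $H$ contained a child of $A$. The district $\Delta$ of that child in $G[D]$ would be joined to $A$ by a bidirected edge. Then every $F_k$ would contain $\Delta\cup\{A\}$, contrary to identification.

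So $A$ has no child in $H$, and (Q1) and (Q2) give
$$Q[D]=Q[D^+\setminus H]\sum_{x_A}Q[H].$$
Both factors can be computed from $P$, $D$ and $H$. Each covariate lies outside $D$, in $D\setminus H$, or in $H$, and $Y$ has two possibilities. At most $2\cdot3^n+1\le3^{n+1}$ answer strings are needed. ∎
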